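\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mul}{mul}
\DeclareMathOperator{\sgn}{sgn}

\title{Uniformly Approximating Bounded Multiset Automata by\\ Diagonal Automata of Quasi-Polynomial Size and Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weighted multiset automaton represents unordered data by a product of commuting matrices, and it is much easier to train if these matrices are diagonal. The existing justification for this restriction can need exponentially many states, and weights that diverge as the error tends to zero. We prove that every $d$-state multiset automaton with outputs bounded by $1$ is within $\epsilon$, on all multisets at once, of a complex diagonal automaton with $\exp(O(\log^4 d))\,\epsilon^{-O(1)}$ states, transition weights in the unit disc, and total weight $\exp(O(\log^4 d))$. These bounds depend neither on the alphabet, which may be infinite, nor on the size of the multisets. The total weight cannot be made polynomial. The main step is an inequality for any number of commuting $d\times d$ matrices: the norm of a polynomial in them is at most $\exp(O(\log^4 d))$ times its maximum on the convex hull of their joint numerical range. In particular, von Neumann's inequality holds on the ball and on the polydisc with a quasi-polynomial constant that depends only on the matrix size.
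\end{abstract}

\section{Introduction}

Many neural networks for unordered data embed each input element and combine the embeddings with a commutative operation. DeepSets \citep{zaheer} adds vectors. \citet{dc} instead multiply commuting matrices, which makes the model a weighted multiset automaton. To train it, they restrict the matrices to be complex and diagonal. The restricted model generalizes both DeepSets and sinusoidal position encodings \citep{vaswani}.

How much is lost by this restriction? \citet{dc} show that an automaton with $d$ states and $m$ symbols is a limit of diagonal automata with $\binom{2m+d}{d-1}$ states. This leaves three difficulties. The number of states grows with the alphabet and can be exponential in $d$. The weights of the diagonal automata diverge in the limit, so the output is a small difference of large numbers. And their error bounds for long inputs cover only one-symbol alphabets.

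Related questions have been studied in two other areas. In algebraic complexity, \citet{rt} connect the cost of diagonalization to Waring rank, and \citet{dgijl} and \citet{shpilka} bound Waring rank in terms of border rank. There the input size is bounded and the weights are unrestricted. In operator theory, bounding the weights amounts to proving von Neumann's inequality up to a constant. The bounds known there are exponential either in the matrix size \citep{hrs} or in the number of matrices \citep[see][]{hartz}.

In this paper, we address all three difficulties together, for automata whose outputs are bounded.
\begin{itemize}
\item Every such automaton can be approximated within $\epsilon$, uniformly over all multisets, by a diagonal automaton with transition weights in the unit disc. The total weight is quasi-polynomial in $d$. The number of states is quasi-polynomial in $d$ and polynomial in $1/\epsilon$. Neither depends on the alphabet (Theorem~\ref{thm:main}). Polynomial total weight is not enough, however many states are allowed (Proposition~\ref{prop:lower}).
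\item This rests on a bound for polynomials in commuting matrices in terms of their numerical range (Theorem~\ref{thm:range}). The constant is independent of the number of matrices, the degree, and the shape of the numerical range. It lowers the constant of \citet{hrs} from exponential to quasi-polynomial (Section~\ref{sec:other}).
\item The tool behind both results is a way of finding approximate joint eigenvalues that loses only a factor $O(\log^2 d)$ in the exponent (Theorem~\ref{thm:char}). It also gives a Brian\c{c}on--Skoda theorem for ideals of finite colength, with an exponent independent of the number of variables.
\end{itemize}

\section{Definitions}

We first define the automata, then the algebras that we use to study them. Throughout, $d\ge2$, and $C$ is an absolute constant that may change from one occurrence to the next.

\subsection{Multiset automata}

Let $\Sigma$ be an alphabet, finite or infinite. Multisets are finite, and sums and products over a multiset count multiplicities.

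\begin{defn}
A \emph{multiset automaton} with $d$ states consists of vectors $\lambda\in\CC^{1\times d}$ and $\rho\in\CC^{d\times1}$ and pairwise commuting matrices $\mu(a)\in\CC^{d\times d}$ for $a\in\Sigma$. It computes
\[ f(w)=\lambda\Bigl(\prod_{a\in w}\mu(a)\Bigr)\rho . \]
It is \emph{bounded} if $|f(w)|\le1$ for every multiset $w$.
\end{defn}

\begin{defn}
An automaton is \emph{diagonal} if every $\mu(a)$ is diagonal. With $N$ states, it computes
\[ g(w)=\sum_{j=1}^N c_j\prod_{a\in w}z_j(a),\qquad c_j=\lambda_j\rho_j,\quad z_j(a)=[\mu(a)]_{jj}. \]
Its \emph{total weight} is $\sum_j|c_j|$. It is \emph{stable} if $|z_j(a)|\le1$ for all $j$ and $a$.
\end{defn}

In a stable diagonal automaton, the total weight bounds the amount of cancellation on every input.

\begin{example}
Let $\Sigma=\{\mathtt b\}$, and let $f(\mathtt b^n)$ be $1$ for $n=1$ and $0$ otherwise. \citet{dc} approximate $f$ with two diagonal states, transition weights $\pm\epsilon$, and total weight $1/\epsilon$. Alternatively, let $N\ge2$ and $\omega=e^{2\pi i/N}$, and take $z_j(\mathtt b)=\omega^j/2$ and $c_j=2\omega^{-j}/N$. The total weight is now $2$, and the error is at most $2^{-N}$ on every input.
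\end{example}

\subsection{Normed algebras}

By an \emph{algebra} we mean a commutative complex algebra $A$ of dimension at most $d$, with a unit and a submultiplicative norm such that $\|1\|=1$.

A bounded automaton computing $f\ne0$ gives such an algebra. Regard multisets as monomials in variables $x_a$, and extend $f$ linearly to polynomials. The seminorm $|P|=\sup_w|f(Pw)|$ vanishes exactly on an ideal. Let $A$ be the quotient by this ideal. Its dimension is at most $d$, because $\lambda P(\mu)=0$ implies $|P|=0$. Give $A$ the norm $\|u\|=\max_{|v|\le1}|uv|$. Then $f$ is a linear functional on $A$, and
\begin{equation}\label{eq:algebra}
\|f\|\le1,\qquad \|x_a\|\le1,\qquad f(w)=f\Bigl(\prod_{a\in w}x_a\Bigr).
\end{equation}

\begin{defn}
A \emph{mean} on $A$ is a linear functional $\chi$ with $\chi(1)=\|\chi\|=1$. (The usual name is \emph{state}, which we reserve for automata.) A mean is a \emph{$\gamma$-character} if
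\[ |\chi(uv)-\chi(u)\chi(v)|\le\gamma\|u\|\|v\|\qquad\text{for all }u,v\in A. \]
A \emph{character} is a $0$-character. For a tuple $x\in A^m$, the \emph{numerical range} $V(x)\subset\CC^m$ is the compact convex set of all $\chi(x)$ with $\chi$ a mean. The \emph{eigenvalues} of $x$ are the points $\chi(x)$ with $\chi$ a character.
\end{defn}

\begin{example}
Let $A=\CC[t]/(t^d)$, with the $\ell_1$ norm on coefficients. Its only character sends $t$ to $0$. But for $|z|\le1$, evaluating polynomials of degree less than $d$ at $z$ is a $|z|^d$-character.
\end{example}

The algebra $A$ is a direct product of local algebras, one for each character. If $Q$ is holomorphic near the eigenvalues of $x$, then $Q(x)$ is defined, and it depends linearly on finitely many derivatives of $Q$ at those points. We use four standard facts. See \citet{bd} for the first two.
\begin{enumerate}
\item[(F1)] $\|u\|\le e\max_\chi|\chi(u)|$, where $\chi$ ranges over means.
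\item[(F2)] For real $c$, we have $\re\chi(u)\le c$ for all means if and only if $\|e^{su}\|\le e^{sc}$ for all $s\ge0$.
\item[(F3)] Let $G\subset A$ be a multiplicative semigroup that contains $1$ and is bounded by $K$. Then there is an algebra norm with $\|u\|'\le\|u\|\le K\|u\|'$ in which $G$ is bounded by $1$. (Take the operator norm of multiplication with respect to $|v|=\sup_{g\in G}\|gv\|$.)
\item[(F4)] Every finite-dimensional normed space has an \emph{Auerbach basis}: a basis $v_i$, with dual basis $\phi_i$, such that $\|v_i\|=\|\phi_i\|=1$.
\end{enumerate}

\section{Diagonalization}

Commuting matrices need not be close to simultaneously diagonalizable ones \citep{ov}, so we cannot simply perturb the given automaton. Instead, we write $f$ as an integral of one-state automata and sample from the integral.

\begin{theorem}\label{thm:main}
Let $f$ be computed by a bounded multiset automaton with $d$ states over any alphabet, and let $0<\epsilon<1$. There is a stable diagonal automaton, with total weight at most $\exp(C\log^4d)$ and at most $\exp(C\log^4d)\,\epsilon^{-C}$ states, that computes a function $g$ with
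\[ |f(w)-g(w)|\le\epsilon\qquad\text{for every multiset }w. \]
\end{theorem}

The integral comes from the following inequality by duality. Part (a) controls the weight. Part (b) also locates the one-state automata, which will let a single sample serve for all multisets.

\begin{theorem}\label{thm:range}
There are numbers $K=\exp(C\log^4d)$ and $L=d^C$ such that the following hold for every algebra $A$, every $m$, every $x\in A^m$, and every polynomial $P$ on $\CC^m$.
\begin{enumerate}
\item[(a)] $\|P(x)\|\le K\max_{V(x)}|P|$.
\item[(b)] Let $U\supset V(x)$ be bounded, open and convex. For $p\in U$, let $H_U(p)$ be the set of $z$ such that
\[ \re\ell(z)\ge\re\ell(p)/L\qquad\text{and}\qquad|\ell(z)-\ell(p)|\le L\re\ell(p) \]
for every complex affine function $\ell$ with $\re\ell>0$ on $U$. Then
\[ \|P(x)\|\le K\max_p\sup_{H_U(p)}|P|, \]
where $p$ ranges over the eigenvalues of $x$.
\end{enumerate}
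\end{theorem}

We first show how to find approximate characters (\S\ref{sec:char}). We use them to handle polynomials of moderate degree (\S\ref{sec:short}), and then all polynomials (\S\ref{sec:general}).

\subsection{Approximate characters}\label{sec:char}

An element on which no character vanishes is invertible, but the characters alone do not control the norm of the inverse \citep[see][]{nik99}. Approximately multiplicative functionals \citep{johnson} do control it, and the loss grows very slowly with the dimension.

\begin{theorem}\label{thm:char}
Let $b\in A$ with $\|b\|\le1$, and let $0<\gamma\le1$. If $|\chi(b)|>\gamma$ for every $\gamma$-character $\chi$, then $b$ is invertible and
\[ \|b^{-1}\|\le(d/\gamma)^{C\log^2d}. \]
\end{theorem}

The idea is that $O(\log d)$ random elements of $A$ are enough to tell approximate characters apart. So we can invert $b$ by an integral over only $O(\log d)$ complex variables.

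\begin{proof}
See Appendix~\ref{app:char}.
\end{proof}

We use Theorem~\ref{thm:char} through the following lemma. It turns a bound for approximate characters into a bound for all means, at the price of changing the norm.

\begin{lemma}\label{lem:renorm}
Let $R\ge1$ and $0<\epsilon,\gamma\le1$. Let $S\subset A$ be a set such that $\|u\|\le R$ and $|\chi(u)|\le1$ for all $u\in S$ and all $\gamma$-characters $\chi$. Then there is an algebra norm with
\[ \|v\|'\le\|v\|\le\Bigl(\frac{dR}{\epsilon\gamma}\Bigr)^{C\log^2d}\|v\|' \]
whose means all satisfy $|\chi(u)|\le1+\epsilon$ for $u\in S$.
\end{lemma}

\begin{proof}
We may replace $S$ by its absolutely convex hull. Let $r=1+\epsilon$, $u\in S$, and $|\zeta|\ge r$. The element $b=(\zeta-u)/(|\zeta|+R)$ has norm at most $1$, and $|\chi(b)|\ge\epsilon/(3R)$ for every $\gamma$-character. Apply Theorem~\ref{thm:char} with $\epsilon\gamma/(4R)$ in place of $\gamma$. It shows that $\zeta-u$ is invertible, with inverse of norm at most $K_1=(dR/\epsilon\gamma)^{C\log^2d}$.

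Cauchy's formula on the circle $|\zeta|=r$ now gives $\|e^{s(u-r)}\|\le2K_1$ for $s\ge0$. Since $S$ is convex and $A$ is commutative, the elements $e^{s(u-r)}$ form a semigroup. Take the norm given by (F3). By (F2), its means satisfy $\re\chi(u)\le r$ on $S$. Finally, $S$ is closed under multiplication by unimodular scalars.
\end{proof}

\subsection{Moderate degree}\label{sec:short}

Let $\mul:A^{\otimes t}\to A$ be the multiplication map. For $T\in A^{\otimes t}$, define
\[ [T]=\max|(\chi_1\otimes\cdots\otimes\chi_t)(T)|, \]
where the $\chi_i$ range over means. Bounding polynomials by way of the multiplication map goes back to \citet{davie}.

\begin{proposition}\label{prop:mul}
If $t$ is a power of two and $T\in A^{\otimes t}$, then $\|\mul T\|\le\exp(C\log^2d\,\log^2(dt))\,[T]$.
\end{proposition}

If we split $T$ in half recursively, the constant is squared at every level. We avoid this by changing the norm at each level, so that the quantity being squared stays close to $1$.

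\begin{proof}
Let $t=2^J$, $\epsilon=1/(2t)$, and $r_j=(1+\epsilon)^{2^{j+1}-2}$. Then $r_0=1$, $r_{j+1}=r_j^2(1+\epsilon)^2$, and $r_J\le e$. We construct algebra norms $\|\cdot\|_j$ such that every mean $\chi$ of $\|\cdot\|_j$ satisfies
\begin{equation}\label{eq:level}
|\chi(\mul T)|\le r_j[T]\qquad\text{for }T\in A^{\otimes2^j}.
\end{equation}
Here $[T]$ always refers to the original norm, which serves as $\|\cdot\|_0$.

Suppose that $\|\cdot\|_j$ has been constructed and $j<J$, and work in this norm. Let $T\in A^{\otimes2^{j+1}}$ with $[T]\le1$. Multiply out each half of $T$ to get $T'\in A\otimes A$. Applying (\ref{eq:level}) to one half and then to the other gives
\[ |(\chi\otimes\chi')(T')|\le r_j^2\le e \]
for all means $\chi,\chi'$. Write $T'=\sum_iv_i\otimes u_i$, where the $v_i$ form an Auerbach basis. Two applications of (F1) give $\|u_i\|_j\le e^3$. So $\mul T=\sum_iv_iu_i$ has norm at most $e^3d$.

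Let $\gamma=\epsilon/(e^3d)$. Every $\gamma$-character satisfies
\[ |\chi(\mul T)|\le|(\chi\otimes\chi)(T')|+\epsilon\le r_j^2(1+\epsilon). \]
Apply Lemma~\ref{lem:renorm} to the set of all such $\mul T$, divided by $r_j^2(1+\epsilon)$. We get a norm $\|\cdot\|_{j+1}$ that satisfies (\ref{eq:level}), with $\|\cdot\|_j\le(dt)^{C\log^2d}\|\cdot\|_{j+1}$.

At the last level, (F1) gives $\|\mul T\|_J\le e^2[T]$. Returning to the original norm costs a factor $(dt)^{CJ\log^2d}$.
\end{proof}

To pass from tensors to functions, we replace $x$ by the average of many copies of itself. Under a product of means, this average behaves almost like a point.

\begin{proposition}\label{prop:entire}
Let $x\in A^m$, and let $|\cdot|$ be a norm on $\CC^m$ such that
\begin{equation}\label{eq:scale}
|\phi(x)|\le\|\phi\|\qquad\text{for all }\phi\in A^*.
\end{equation}
Let $\tau\ge1$, and let $Q$ be an entire function with $|Q(z)|\le\exp(\tau\dist(z,V(x)))$ for all $z$. Then
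\[ \|Q(x)\|\le\exp(C\log^2d\,\log^2(d\tau)). \]
\end{proposition}

\begin{proof}
Let $t$ be the least power of two with $t\ge22d^4\tau^2$, and let $\kappa=\tau/t$. We claim that if $q$ is entire and $|q(z)|\le\exp(\kappa\dist(z,V(x)))$, then $|\chi(q(x))|\le1+1/t$ for every mean $\chi$.

To see this, let $z_0=\chi(x)$, and write $x-z_0=\sum_ih_iv_i$ in an Auerbach basis. By (\ref{eq:scale}), the vectors $h_i\in\CC^m$ have $|h_i|\le2$. The function $\xi\mapsto q(z_0+\sum_i\xi_ih_i)$ is bounded by $e$ on the polydisc of radius $1/(2d\kappa)$. It has at most $d^n$ Taylor coefficients of degree $n$, each of modulus at most $e(2d\kappa)^n$. Substitute $\xi_i=v_i$ and apply $\chi$. The constant term has modulus at most $1$. The linear term vanishes, because $\chi(x-z_0)=0$. The rest is at most
\[ e\sum_{n\ge2}(2d^2\kappa)^n\le22d^4\kappa^2\le1/t, \]
which proves the claim.

Let $x^{(i)}$ be the copy of $x$ in the $i$th factor of $A^{\otimes t}$, and let $T=Q\bigl(\frac1t\sum_ix^{(i)}\bigr)$. Then $\mul T=Q(x)$. Since $V(x)$ is convex,
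\[ \Bigl|Q\Bigl(\frac1t\sum_iz_i\Bigr)\Bigr|\le\prod_i\exp(\kappa\dist(z_i,V(x))). \]
Applying the claim to $z_1,\dots,z_t$ in turn gives $[T]\le(1+1/t)^t\le e$. Now use Proposition~\ref{prop:mul}.
\end{proof}

\subsection{General case}\label{sec:general}

We can drop the growth condition if the polynomial is bounded on a neighborhood of the numerical range.

\begin{proposition}\label{prop:margin}
Assume (\ref{eq:scale}), and let $0<r\le1$. Let $P$ be a polynomial with $|P(z)|\le1$ whenever $\dist(z,V(x))\le r$. Then $\|P(x)\|\le\exp(C\log^2d\,\log^2(d/r))$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:margin}.
\end{proof}

Theorem~\ref{thm:range} allows no such margin, and the eigenvalues may approach the boundary of $U$ at very different rates. We split the algebra into clusters of eigenvalues and measure distances in each cluster at its own scale. At that scale there is a margin of $d^{-C}$.

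\begin{proof}[Proof of Theorem~\ref{thm:range}]
See Appendix~\ref{app:range}.
\end{proof}

It remains to sample. Let $A$ be the algebra in (\ref{eq:algebra}). For a multiset $w$, define the polynomial $P_w(\phi)=\prod_{a\in w}\phi(x_a)$ on $A^*$. For a character $p$, let $H(p)$ be the set of $\phi\in A^*$ such that
\begin{equation}\label{eq:harnack}
1-|\phi(u)|\ge\frac{1-|p(u)|}{L}\quad\text{and}\quad|\phi(u)-p(u)|\le L(1-|p(u)|)\qquad\text{whenever }\|u\|\le1.
\end{equation}
Let $H$ be the union of these compact sets.

\begin{lemma}\label{lem:cover}
For every probability measure on $H$ and every $0<\delta<1$, the set of all $P_w$ can be covered by $\exp((d/\delta)^C)$ balls of radius $\delta$ in the associated $L^2$ norm.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:cover}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $f\ne0$. Let $x\in A^m$ be a basis of $A$, and identify $A^*$ with $\CC^m$ by $\phi\mapsto\phi(x)$. Then $P_w(x)=\prod_{a\in w}x_a$.

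Apply Theorem~\ref{thm:range}(b), with $U$ the open ball of radius $1+\theta$ in $A^*$. For $\|u\|\le1$ and $|\omega|=1$, the function $\ell(\phi)=1+\theta-\omega\phi(u)$ has positive real part on $U$. So the points of $H_U(p)$ satisfy (\ref{eq:harnack}) with each expression $1-|\cdot|$ replaced by $1+\theta-|\cdot|$. Letting $\theta\to0$ gives
\[ |f(P(x))|\le\|P(x)\|\le K\max_H|P| \]
for every polynomial $P$. By the Hahn--Banach and Riesz theorems, there is a complex measure $\nu$ on $H$, of total variation $\|\nu\|\le K$, such that $f(w)=\int P_w\,d\nu$ for all $w$.

We now sample as in \citet{barron}. Write $d\nu=h\,d|\nu|$ with $|h|=1$. Draw $\phi_1,\dots,\phi_N$ independently from $|\nu|/\|\nu\|$, and set
\[ z_j(a)=\phi_j(x_a),\qquad c_j=\|\nu\|\,h(\phi_j)/N. \]
This automaton is stable, has total weight at most $K$, and satisfies $\mathbb Eg(w)=f(w)$. By symmetrization \citep[Lemma~2.3.1]{vw}, with independent random signs $s_j$,
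\[ \mathbb E\sup_w|f(w)-g(w)|\le2K\,\mathbb E\sup_w\Bigl|\frac1N\sum_js_jh(\phi_j)P_w(\phi_j)\Bigr|\le CK\Bigl(\delta+\sqrt{(d/\delta)^C/N}\Bigr). \]
For the last step, apply Lemma~\ref{lem:cover} to the empirical measure, and apply Hoeffding's inequality to the centers of the balls. Take $\delta$ to be a small multiple of $\epsilon/K$ and $N=\lceil\delta^{-2}(d/\delta)^C\rceil$. Then some sample has error at most $\epsilon$.
\end{proof}

\subsection{Lower bound}

The total weight in Theorem~\ref{thm:main} cannot be polynomial. The example uses multiplication in the exterior algebra, together with the estimate that gives the determinant its large nuclear norm \citep{derksen}.

\begin{example}\label{eg:det}
Let $\Sigma=\{1,\dots,n\}^2$. The states are the pairs $(I,J)$ of subsets of $\{1,\dots,n\}$, so $d=4^n$. The initial state has both sets empty, and the final state has both sets full. If $i\notin I$ and $j\notin J$, the symbol $(i,j)$ leads from $(I,J)$ to $(I\cup\{i\},J\cup\{j\})$ with weight
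\[ (-1)^{|\{i'\in I:\,i'>i\}|+|\{j'\in J:\,j'>j\}|}. \]
There are no other transitions.

If two symbols share a coordinate, the product of their matrices is zero in either order. Otherwise, exchanging them flips two signs. So the matrices commute, and each has operator norm $1$. For a permutation $\sigma$, the multiset $w_\sigma=\{(i,\sigma(i)):1\le i\le n\}$ has weight $\sgn\sigma$. All other multisets have weight $0$.
\end{example}

\begin{proposition}\label{prop:lower}
Every stable diagonal automaton that approximates Example~\ref{eg:det} within $1/2$ on all the $w_\sigma$ has total weight at least $n!/(2n^{n/2})=d^{\,\Omega(\log\log d)}$.
\end{proposition}

\begin{proof}
Regard each $z_j$ as an $n\times n$ matrix. By Hadamard's inequality,
\[ \frac{n!}2\le\Bigl|\sum_\sigma\sgn(\sigma)\,g(w_\sigma)\Bigr|=\Bigl|\sum_jc_j\det z_j\Bigr|\le n^{n/2}\sum_j|c_j|.\qedhere \]
\end{proof}

\section{Position Encodings and DeepSets}

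\citet{dc} observe that sinusoidal position encodings are computed by a multiset automaton. Theorem~\ref{thm:range} gives a converse: every bounded multiset automaton is exactly a combination of sinusoids, with controlled coefficients.

\begin{corollary}
Let $f$ be computed by a bounded multiset automaton with $d$ states over a finite alphabet. There is a complex measure $\nu$ on $[0,2\pi)^\Sigma$, of total variation at most $\exp(C\log^4d)$, such that
\[ f(w)=\int\exp\Bigl(i\sum_{a\in w}\theta_a\Bigr)\,d\nu(\theta)\qquad\text{for all }w. \]
\end{corollary}

\begin{proof}
The numerical range of $(x_a)_{a\in\Sigma}$ lies in the unit polydisc. By Theorem~\ref{thm:range}(a) and the maximum principle, $|f(P)|$ is at most $K$ times the maximum of $|P|$ on the torus. Apply the Hahn--Banach and Riesz theorems.
\end{proof}

A diagonal automaton is also a complex DeepSets network: an embedding layer, an elementwise product, and a linear output layer. So Theorem~\ref{thm:main} bounds the width and the weights that such a network needs. Because the alphabet is arbitrary, the inputs may be continuous. Because the error is uniform, the same network works at every input size.

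\section{Von Neumann's Inequality and Integral Closure}\label{sec:other}

Von Neumann's inequality bounds a polynomial in a contraction by its maximum on the disc. It fails for three commuting contractions \citep{varopoulos}, and a recent preprint (arXiv:2612.33651) shows that no absolute constant repairs it. So the constant must depend on the matrix size $d$.

For $m$ contractions, work of Daher gives the factor $(C\log d)^m$ \citep[see][]{hartz}. For row contractions, \citet{hrs} prove that there is a constant independent of $m$. Their upper bound is at least exponential in $d$, and their lower bound is $d^{1/8}$. \citet{kiri} obtains finite constants for further domains. For a single matrix, the numerical range suffices with an absolute constant \citep{crouzeix}.

\begin{corollary}\label{cor:vn}
Let $T=(T_1,\dots,T_m)$ be commuting $d\times d$ matrices. Let $W$ be the convex hull of the points $(v^*T_1v,\dots,v^*T_mv)$ with $\|v\|_2=1$. For every polynomial $P$, the operator norm of $P(T)$ satisfies
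\[ \|P(T)\|\le\exp(C\log^4d)\max_W|P|. \]
In particular, $W$ can be replaced by the unit polydisc if all $\|T_i\|\le1$, and by the Euclidean unit ball if $\sum_iT_iT_i^*\le I$. In all three versions, the best constant valid for every $m$ is at least $d^{\,\Omega(\log\log d)}$.
\end{corollary}

\begin{proof}
The unital algebra generated by the $T_i$ has dimension at most $d^2$. By the Hahn--Banach theorem, each of its means extends to a unital functional of norm $1$ on all matrices. Such a functional is a convex combination of the maps $X\mapsto v^*Xv$. So $V(T)\subset W$, and Theorem~\ref{thm:range}(a) applies.

For the lower bound, take the $n^2$ matrices of Example~\ref{eg:det} and $P=\det$. Then $\|P(T)\|\ge n!$. On the Euclidean ball of radius $n$, which contains the polydisc, $|P|\le n^{n/2}$. For the ball version, divide the matrices by $n$. Other sizes are obtained by padding with zeros.
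\end{proof}

Theorem~\ref{thm:char} also has a purely algebraic consequence. The \emph{integral closure} $\overline I$ of an ideal $I\subset\CC[z_1,\dots,z_m]$ is the ideal of all $g$ that satisfy some equation $g^n+c_1g^{n-1}+\dots+c_n=0$ with $c_j\in I^j$. The theorem of \citet{bs} gives $(\overline I)^m\subset I$. For ideals of finite colength, the number of variables can be eliminated.

\begin{corollary}
If $\CC[z_1,\dots,z_m]/I$ has dimension $d$, then $(\overline I)^E\subset I$ for $E=\lceil C\log^2d\rceil$.
\end{corollary}

\begin{proof}
Give the quotient $A$ any algebra norm, and let $x$ be the image of $z$. Fix $g\in\overline I$, scaled so that $u=g(x)$ has norm at most $1/2$. This element is nilpotent. In what follows, implied constants may depend on everything except $\gamma$ and $\chi$.

For a fixed polynomial $P$, every $\gamma$-character satisfies $\chi(P(x))=P(\chi(x))+O(\gamma)$. So the generators of $I$ are $O(\gamma)$ at the point $\chi(x)$, which lies in a fixed bounded set. The equation for $g$ then gives $g(\chi(x))=O(\gamma)$. Hence $|\chi(u)|\le c\gamma$ for some $c$.

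For small $\gamma$, apply Theorem~\ref{thm:char} to $\zeta-u$ with $\zeta=(c+2)\gamma$. We find that $(\zeta-u)^{-1}=\sum_ju^j\zeta^{-j-1}$ is $O(\zeta^{-E})$ as $\zeta\to0^+$. So $u^E=0$. Since this holds for every $g\in\overline I$, polarization finishes the proof.
\end{proof}

The exponent must grow with $d$, both here and in Theorem~\ref{thm:char}. For $I=(z_1^2,\dots,z_{2n}^2)$ we have $d=4^n$, and $g=\sum_iz_{2i-1}z_{2i}$ lies in $\overline I$ although $g^n\notin I$.

\section{Conclusion}

Bounded multiset automata can be replaced by stable diagonal automata, uniformly over all inputs, at a cost that depends only on the number of states and the error. The worst-case total weight lies between $d^{\,\Omega(\log\log d)}$ and $d^{\,O(\log^3d)}$, and we have not closed this gap. Our lower bound concerns the weight. It does not rule out polynomially many states with very large weights. Unlike the construction of \citet{dc}, ours assumes bounded outputs and uses more states as the error decreases. Finally, our results concern what diagonal automata can represent, and do not say whether training will find these representations.

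\appendix

\section{Proof of Theorem~\ref{thm:char}}\label{app:char}

We use two lemmas. The first inverts $b$ from local information in $k$ variables. It is a quantitative use of the integral formula of \citet{waelbroeck}.

\begin{lemma}\label{lem:glue}
Let $b,y_1,\dots,y_k\in A$ have norm at most $1$, and let $\Lambda\ge1$. Suppose that for every $\zeta\in\CC^k$ there are $s_0,\dots,s_k\in A$ of norm at most $\Lambda$ such that
\begin{equation}\label{eq:local}
\Bigl\|1-s_0b-\sum_{j=1}^ks_j(\zeta_j-y_j)\Bigr\|\le\frac12.
\end{equation}
Then $b$ is invertible and $\|b^{-1}\|\le(2k\Lambda)^{Ck}$.
\end{lemma}

\begin{proof}
We first prove the integral formula. Let $\sigma_1,\dots,\sigma_k:\CC^k\to A$ be smooth, and suppose that $h=1-\sum_j\sigma_j\,(\zeta_j-y_j)$ has compact support. Then
\begin{equation}\label{eq:wael}
\int_{\CC^k}h\,\det\Bigl(\frac{\partial\sigma_j}{\partial\bar\zeta_l}\Bigr)_{j,l}\,d\mathrm{vol}=\frac{\pi^k}{(k+1)!}.
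\end{equation}

Let $\sigma$ and $y$ depend smoothly on a parameter $\theta\in[0,1]$, with $h$ compactly supported in $\CC^k\times[0,1]$. Put $\eta_j=\zeta_j-y_j$, and consider the $A$-valued form
\[ h\,d\sigma_1\wedge d\eta_1\wedge\dots\wedge d\sigma_k\wedge d\eta_k. \]
It is closed, because $dh$ is a combination of the $d\sigma_j$ and $d\eta_j$ and $A$ is commutative. For fixed $\theta$, it is a constant multiple of the integrand in (\ref{eq:wael}). By Stokes' theorem, the integral does not depend on $\theta$.

Linear interpolation now shows that the integral does not depend on $\sigma$. To vary $y$, choose smooth scalar functions $\psi_j$, supported in $\{|\zeta_j|\ge2\}$, whose sum is $1$ outside a compact set. Using $\theta y$ and $\sigma_j=\psi_j\,(\zeta_j-\theta y_j)^{-1}$ reduces us to $y=0$. In that case let $r=\sum_j|\zeta_j|^2$ and $\sigma_j=\bar\zeta_jv(r)/r$, where $v$ is smooth, equals $0$ near $0$, and equals $1$ for large $r$. Then $h=1-v$, and the determinant is $(v/r)^{k-1}v'$. The integral equals
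\[ \frac{\pi^k}{(k-1)!}\int_0^1(1-v)v^{k-1}\,dv=\frac{\pi^k}{(k+1)!}. \]

Next we choose $\sigma$. Take a grid of mesh $\beta=1/(8k\Lambda)$ in $\CC^k=\mathbb R^{2k}$. Attach to its points a smooth partition of unity, formed from products of translates of a one-dimensional bump supported in $(-\beta,\beta)$. The derivatives of these functions in any one coordinate have absolute values summing to at most $C/\beta$.

At a grid point, take the $s_j$ from (\ref{eq:local}). On the support of its bump, $u(\zeta)=s_0b+\sum_js_j(\zeta_j-y_j)$ satisfies $\|1-u\|\le3/4$. So the functions $\sigma_j=s_ju^{-1}$ are holomorphic there, have norm at most $4\Lambda$, and solve
\begin{equation}\label{eq:bezout}
\sigma_0b+\sum_{j=1}^k\sigma_j\,(\zeta_j-y_j)=1.
\end{equation}
At a grid point with some $|\zeta_j|\ge3$, use instead the solution with $\sigma_j=(\zeta_j-y_j)^{-1}$ and all other entries zero.

Gluing these solutions gives a smooth solution of (\ref{eq:bezout}) on $\CC^k$. It satisfies $\|\sigma_0\|\le4\Lambda$ and $\|\partial\sigma_j/\partial\bar\zeta_l\|\le Ck\Lambda^2$, and $\sigma_0$ vanishes outside the polydisc of radius $4$. Since $h=\sigma_0b$, formula (\ref{eq:wael}) exhibits an inverse of $b$, of norm at most
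\[ (k+1)!\cdot16^k\cdot4\Lambda\cdot k!\,(Ck\Lambda^2)^k.\qedhere \]
\end{proof}

From now on, let $k=\lceil2\log_2d\rceil+1$, so that $\binom{2k}k>d^2$. Give the algebra $A\otimes A$ the projective norm. It is submultiplicative, and its dual is the usual norm on bilinear forms. Write
\[ \Delta u=u\otimes1-1\otimes u. \]
The second lemma is a version, with norms, of the reduction theorem of \citet{es}, applied to the ideal generated by these differences.

\begin{lemma}\label{lem:reduce}
There are $y_1,\dots,y_k$ in the unit ball of $A$ with the following property. For all $u_1,\dots,u_k$ in the unit ball,
\[ \Delta u_1\cdots\Delta u_k=\sum_{j=1}^kc_j\,\Delta y_j\qquad\text{for some }c_j\in A\otimes A\text{ with }\|c_j\|\le(1024d)^k. \]
\end{lemma}

\begin{proof}
Draw $v_1,\dots,v_{2k}$ independently and uniformly from the unit ball. The products $\prod_{i\in I}\Delta v_i$ with $|I|=k$ are linearly dependent. Fix a dependence, and choose $I$ whose coefficient has the largest modulus. Every other $k$-element set contains an index outside $I$, so
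\[ \prod_{i\in I}\Delta v_i=\sum_{j\notin I}c_j\,\Delta v_j\qquad\text{with }\|c_j\|\le8^k. \]
By symmetry, such an expression exists for $I=\{1,\dots,k\}$ with probability at least $4^{-k}$. Fix values $y_j$ of $v_{k+j}$ for which the conditional probability is at least $4^{-k}$. Let
\[ \mathcal K=\Bigl\{\sum_jc_j\,\Delta y_j:\|c_j\|\le8^k\Bigr\}. \]
This set is compact and absolutely convex. Let $\psi$ be any linear functional with $|\psi|\le1$ on $\mathcal K$, and define the multilinear form $F(u_1,\dots,u_k)=\psi(\Delta u_1\cdots\Delta u_k)$. Then
\[ \mathbb E\,|F(v_1,\dots,v_k)|^{-1/2}\ge4^{-k}. \]

For an upper bound, let $\phi\in A^*$ have norm $1$, let $v$ be uniform in the unit ball, and let $n\le2d$ be the real dimension of $A$. The density $q$ of $\re\phi(v)$ is largest at $0$, by the Brunn--Minkowski inequality. By convexity, $q(s)\ge(1-|s|)^{n-1}q(0)$ for $|s|<1$, so $q(0)\le n/2$. Hence $\Pr(|\phi(v)|\le s)\le2ds$, which gives $\mathbb E|\phi(v)|^{-1/2}\le\sqrt{8d}$. Applying this to one argument of $F$ at a time, we get
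\[ \mathbb E\,|F(v_1,\dots,v_k)|^{-1/2}\le(8d)^{k/2}\,|F(u_1,\dots,u_k)|^{-1/2} \]
for all $u_i$ in the unit ball. So $|F(u_1,\dots,u_k)|\le(128d)^k$. Since $\psi$ was arbitrary, the bipolar theorem gives $\Delta u_1\cdots\Delta u_k\in(128d)^k\mathcal K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Take the $y_j$ from Lemma~\ref{lem:reduce}. Let $\delta=(\gamma/d)^{C_0k}$ for a large absolute constant $C_0$, and let $\Lambda=1/\delta$. If the hypothesis of Lemma~\ref{lem:glue} holds, we are done. Suppose that it fails at some $\zeta$. We will construct a $\gamma$-character with $|\chi(b)|\le\gamma$.

For a functional $\phi$, write $\phi\cdot u$ for the functional $v\mapsto\phi(uv)$. The elements subtracted from $1$ in (\ref{eq:local}) form an absolutely convex set at distance more than $1/2$ from $1$. Separating this set from $1$ gives $\phi\in A^*$ with
\[ \|\phi\|=1,\qquad\|\phi\cdot b\|\le\delta,\qquad\|\phi\cdot(\zeta_j-y_j)\|\le\delta. \]
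Let $\Phi=\phi\otimes\phi$. Then $\|\Phi\cdot\Delta y_j\|\le2\delta$, so Lemma~\ref{lem:reduce} gives
\begin{equation}\label{eq:nil}
\|\Phi\cdot\Delta u_1\cdots\Delta u_k\|\le2k(1024d)^k\,\delta\prod_i\|u_i\|.
\end{equation}

Define a polynomial map from $A$ to bilinear forms by
\[ G(u)=\Phi\cdot\sum_{n<k}\frac{(\Delta u)^n}{n!}. \]
Let $R=12k/\gamma$, and choose $u_0$ to maximize $\|G(u_0)\|$ subject to $\|u_0\|\le R$. Put $\Theta=G(u_0)$ and $g=\|\Theta\|$. Then $g\ge\|G(0)\|=1$. We claim that for some $\eta\le\delta(dR)^{Ck}$ and all $v,v_1,\dots,v_4$ in the unit ball,
\begin{align}
\|\Theta\cdot(b\otimes1)\|&\le\eta,\label{eq:one}\\
\|\Theta\cdot\Delta v\|&\le(ek/R+\eta)\,g,\label{eq:two}\\
|\Theta(v_1,v_2)\Theta(v_3,v_4)-\Theta(v_3,v_2)\Theta(v_1,v_4)|&\le\eta.\label{eq:three}
\end{align}

Inequality (\ref{eq:one}) follows from $\|\phi\cdot b\|\le\delta$.

For (\ref{eq:two}), note that $G$ has degree less than $k$. By the maximum principle, $\|G\|\le(1+1/k)^kg\le eg$ on the ball of radius $(1+1/k)R$. By Cauchy's estimate, the derivative of $G$ at $u_0$ in direction $v$ has norm at most $ekg/R$. This derivative equals
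\[ \Theta\cdot\Delta v-\Phi\cdot\frac{\Delta v\,(\Delta u_0)^{k-1}}{(k-1)!}, \]
and the last term is bounded by (\ref{eq:nil}).

For (\ref{eq:three}), work in $A^{\otimes4}$. Let $X$ be $\Delta u_0$ in the first two factors, and let $Y$ be $\Delta u_0$ in the last two. Compare
\[ \Theta\otimes\Theta=\phi^{\otimes4}\cdot\sum_{i,j<k}\frac{X^iY^j}{i!\,j!}\qquad\text{with}\qquad\phi^{\otimes4}\cdot\sum_{n\le2k}\frac{(X+Y)^n}{n!}. \]
The second functional is unchanged when the first and third factors are exchanged, because $X+Y$ is. The two functionals differ only in terms with $i+j\le2k$ and $\max(i,j)\ge k$, and these are bounded by (\ref{eq:nil}). This proves the claim.

Choose $C_0$ so large that $\eta\le\gamma/6$. Choose unit vectors $s,s'$ with $\Theta(s,s')=g$, and define
\[ \chi(u)=\Theta(us,s')/g. \]
This is a mean, and $|\chi(b)|\le\gamma$ by (\ref{eq:one}). For $u,v$ in the unit ball, apply (\ref{eq:two}), then (\ref{eq:three}), then (\ref{eq:two}) again:
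\[ \chi(uv)\approx\frac{\Theta(us,vs')}{g}\approx\frac{\Theta(us,s')\,\Theta(s,vs')}{g^2}\approx\chi(u)\chi(v). \]
The three errors sum to at most $2ek/R+3\eta\le\gamma$. So $\chi$ is a $\gamma$-character, contrary to the hypothesis.
\end{proof}

\section{Proof of Proposition~\ref{prop:margin}}\label{app:margin}

We write $P$ as a superposition of exponentials and discard the high frequencies.

Let $E=\{\phi(x):\phi\in A^*\}$, a subspace of dimension $n\le d$. Since $x\in E\otimes A$, we may restrict $P$ to $E$. The case $n=0$ is trivial. An Auerbach basis gives a Euclidean norm on $E$ with $|z|\le|z|_2\le d|z|$. In the rest of this proof, distances are Euclidean. Write $V=V(x)$.

Choose a convex body with smooth boundary that contains $V$ and lies within $r/4$ of it. Let $D$ be the open $r/2$-neighborhood of this body. Then $|P|\le1$ on $\overline D$, the set $D$ lies in the ball of radius $d+1$, and the principal curvatures of $\partial D$ are at most $2/r$. For $\zeta\in\partial D$ with outer unit normal $N(\zeta)$, let
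\[ \ell_\zeta(z)=\sum_j\overline{N_j(\zeta)}\,(\zeta_j-z_j) \]
in orthonormal coordinates. Then $\re\ell_\zeta(z)\ge r/2-\dist(z,V)$ for all $z$.

The Cauchy--Leray formula for convex domains \citep[Ch.~IV, \S3]{range} states that for $z\in D$, up to a sign fixed by the orientation,
\[ P(z)=\frac{(n-1)!}{(2\pi i)^n}\int_{\partial D}\frac{P(\zeta)}{\ell_\zeta(z)^n}\sum_j(-1)^{j-1}\overline{N_j}\Bigl(\bigwedge_{l\ne j}d\overline{N_l}\Bigr)\wedge d\zeta_1\wedge\dots\wedge d\zeta_n. \]
Since $(n-1)!\,\ell^{-n}=\int_0^\infty s^{n-1}e^{-s\ell}\,ds$, this has the form
\[ P(z)=\int_{\partial D}\int_0^\infty s^{n-1}e^{-s\ell_\zeta(z)}\,ds\,d\nu(\zeta). \]
The bounds on the curvature and the radius give $\|\nu\|\le(d/r)^{Cd}$. Choose $\Gamma=(d/r)^{Cd}$ with
\[ \Gamma\ge\|\nu\|\int_0^\infty s^{n-1}e^{-sr/8}\,ds, \]
and let $\tau=(8/r)\ln\Gamma$. Let $Q$ be the entire function obtained by integrating only over $s\le\tau$.

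If $\dist(z,V)\le r/4$, then $|P(z)-Q(z)|\le\Gamma e^{-\tau r/8}=1$. Otherwise, $|Q(z)|\le\Gamma e^{\tau\dist(z,V)}\le e^{2\tau\dist(z,V)}$. So in both cases
\[ |Q(z)|\le2e^{2\tau\dist(z,V)}. \]
By (F2), $\|e^{-s\ell_\zeta(x)}\|\le e^{-sr/2}$, so also $\|P(x)-Q(x)\|\le1$. Finally, apply Proposition~\ref{prop:entire} to $Q/2$, with the norm $|\cdot|_2/d$ and the parameter $2d\tau\le(d/r)^C$. \qed

\section{Proof of Theorem~\ref{thm:range}}\label{app:range}

We begin with a bound for a single element. The argument is a known one; compare \citet{nik06}.

\begin{lemma}\label{lem:one}
Suppose that $u\in A$ has its spectrum in the open right half-plane and that $\|e^{-su}\|\le1$ for $s\ge0$. If $g$ is holomorphic on that half-plane and $|g|\le1$, then $\|g(u)\|\le Cd$.
\end{lemma}

\begin{proof}
By Nevanlinna--Pick interpolation \citep[Ch.~I]{garnett}, some Blaschke product $B$ of degree at most $d$ agrees with $g$ at the roots of the minimal polynomial of $u$, with multiplicity. So $g(u)=B(u)$. Write $B(\zeta)=B(\infty)+\int_0^\infty h(s)e^{-s\zeta}\,ds$. Hardy's inequality, applied to $B'\in H^1$, gives
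\[ \int_0^\infty|h(s)|\,ds\le C\int_{\mathbb R}|B'(it)|\,dt\le Cd. \]
Now substitute $u$ for $\zeta$.
\end{proof}

Fix $U$ as in Theorem~\ref{thm:range}(b). Let $\mathcal C$ be the set of complex affine functions with positive real part on $U$. By (F2), Lemma~\ref{lem:one} applies to $\ell(x)$ for every $\ell\in\mathcal C$. Let
\[ N=4d^4,\qquad n=d^4N,\qquad\eta=\frac1{2n}. \]
Call an eigenvalue $q$ \emph{near} an eigenvalue $p$ if
\[ \biggl|\frac{\ell(p)-\ell(q)}{\ell(p)+\overline{\ell(q)}}\biggr|\le1-\eta\qquad\text{for all }\ell\in\mathcal C, \]
and \emph{far} from $p$ otherwise. The next lemma splits $A$ into clusters.

\begin{lemma}\label{lem:partition}
There are elements $e_p\in A$, one for each eigenvalue $p$, such that $\sum_pe_p=1$ and $\|e_p\|\le\exp(C\log^4d)$, and $e_p$ vanishes in every local factor whose eigenvalue is far from $p$.
\end{lemma}

\begin{proof}
For $q$ far from $p$, choose a function $\ell\in\mathcal C$ that witnesses this, and let
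\[ y_{pq}=\omega\,(\ell(x)-\ell(q))\bigl(\ell(x)+\overline{\ell(q)}\bigr)^{-1}. \]
The unimodular scalar $\omega$ is chosen so that the value at $p$ lies in $(1-\eta,1)$. Let $B_p=\prod_qy_{pq}^d$, where $q$ ranges over the eigenvalues far from $p$. Then $B_p$ vanishes in the factors far from $p$, and its value $\beta_p$ at $p$ is at least $(1-\eta)^{d^2}$.

Let $\theta=1-1/(2d^2)$, and consider the polynomial of degree $N$
\[ h(\zeta)=\frac{1-\zeta}{1-\theta\zeta}\,\bigl(1-(\theta\zeta)^N\bigr). \]
It satisfies $h(0)=1$ and $h(1)=0$. On the unit disc, $|h|\le2(1+\theta^N)/(1+\theta)\le\exp(1/d^2)$. The element $F_p=h(B_p/\beta_p)^d$ equals $0$ in the factors with eigenvalue $p$, and equals $1$ in the factors far from $p$. Order the eigenvalues arbitrarily, and set
\[ e_p=(1-F_p)\prod_{p'<p}F_{p'}. \]
Then $\sum_pe_p=1-\prod_pF_p=1$, and $e_p$ vanishes where required.

To bound $e_p$, regard it as a polynomial $E_p$ in the tuple $y=(y_{pq})$. Its degree is at most $n$. Since $\beta_p^{-N}\le\exp(1/d^2)$, each $F_p$ is bounded by $\exp(2/d)$ on the unit polydisc. So $|E_p|\le2e^2$ there.

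By Lemma~\ref{lem:one}, all powers of each $y_{pq}$ have norm at most $R=Cd$. For a $\gamma$-character $\chi$, the numbers $c_j=|\chi(y_{pq}^j)|$ are therefore bounded, and they satisfy $c_0=1$ and $c_{j+1}\ge c_1c_j-\gamma R^2$. Taking the supremum over $j$ gives $c_1\le1+\gamma R^2$.

Apply Lemma~\ref{lem:renorm} to the elements $y_{pq}/(1+\epsilon)$, with $\epsilon=\gamma R^2=1/(3n)$. At the cost of a factor $\exp(C\log^3d)$, we get a norm whose means satisfy $|\chi(y_{pq})|\le1+1/n$. By (F1), condition (\ref{eq:scale}) then holds for $y$ with $|z|=\|z\|_\infty/(2e)$. Moreover,
\[ |E_p(z)|\le2e^2\max(1,\|z\|_\infty)^n\le2e^3\exp\bigl(2en\dist(z,V(y))\bigr). \]
Proposition~\ref{prop:entire} gives the bound on $e_p$.
\end{proof}

Let $A_p$ be the quotient of $A$ consisting of the local factors whose eigenvalues are near $p$. Give it the quotient norm $\|\cdot\|_p$.

\begin{lemma}\label{lem:cluster}
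For a suitable $L=d^C$, every polynomial satisfies $\|P(x)\|_p\le\exp(C\log^4d)\sup_{H_U(p)}|P|$.
\end{lemma}

\begin{proof}
We work in $A_p$. Let $\mathcal C_p=\{\ell\in\mathcal C:\ell(p)=1\}$. Every function in $\mathcal C$ is a positive multiple of one in $\mathcal C_p$, plus an imaginary constant. So it is enough to check the conditions defining $H_U(p)$ on $\mathcal C_p$.

Let $\ell\in\mathcal C_p$ and $u=\ell(x)$. We still have $\|e^{-su}\|_p\le1$ for $s\ge0$. By the definition of nearness, the roots $\zeta_i$ of the minimal polynomial of $u$ satisfy $\re\zeta_i\ge\eta/2$ and $|\zeta_i|\le2/\eta$. The Blaschke product $B(\zeta)=\prod_i(\zeta-\zeta_i)/(\zeta+\bar\zeta_i)$ has $B(u)=0$. On the right half-plane,
\[ |\zeta(1-B(\zeta))|\le\sum_i\frac{2|\zeta|\re\zeta_i}{|\zeta+\bar\zeta_i|}\le4\sum_i|\zeta_i|\le\frac{8d}\eta. \]
So Lemma~\ref{lem:one} gives $\|u\|_p\le Cd^2/\eta$. Newton interpolation at the $\zeta_i$ gives
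\[ \|e^{-su}\|_p\le e^{-s\eta/2}\sum_{j<d}\frac{(2s\|u\|_p)^j}{j!}. \]
Hence there is a number $M=d^C$, independent of $\ell$, with $\|u\|_p\le M$ and $\|e^{-Mu}\|_p\le1/2$.

Since $\mathcal C_p$ is convex, the elements $2^{s/M}e^{-s\ell(x)}$, for $s\ge0$ and $\ell\in\mathcal C_p$, form a semigroup. It is bounded by $2$. Change the norm by (F3), which costs a factor $2$. By (F2), every point $z$ of the new numerical range satisfies
\[ \re\ell(z)\ge\frac{\ln2}M\ge\frac1{2M}\qquad\text{and}\qquad|\ell(z)|\le M\qquad\text{for all }\ell\in\mathcal C_p. \]

On $\CC^m$, define
\[ |v|=\frac1{2M}\sup_{\ell\in\mathcal C_p}|\ell(p+v)-1|. \]
This is finite because $p$ is interior to $U$, and it is a norm because $U$ is bounded. Condition (\ref{eq:scale}) holds for the tuple $x-p$, since each $\ell(x)-1$ has norm at most $M+1\le2M$.

Let $r=1/(8M^2)$. Moving a distance $r$ changes each $\ell\in\mathcal C_p$ by at most $1/(4M)$. So the $r$-neighborhood of the new numerical range lies in $H_U(p)$, with $L=4M$. Apply Proposition~\ref{prop:margin} to $x-p$ and $P(p+\cdot)$.
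\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
Since $e_p$ annihilates the kernel of $A\to A_p$,
\[ \|P(x)\|\le\sum_p\|e_pP(x)\|\le\sum_p\|e_p\|\,\|P(x)\|_p. \]
There are at most $d$ terms, so Lemmas~\ref{lem:partition} and~\ref{lem:cluster} give (b). A point outside $U$ has $\re\ell\le0$ for some $\ell\in\mathcal C$, so $H_U(p)\subset U$. Letting $U$ shrink to $V(x)$ gives (a).
\end{proof}

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

Split $H$ into at most $d$ Borel sets, each contained in some $H(p)$. Covers for the conditional measures can be combined, so it is enough to treat a measure on one $H(p)$. It is also enough to obtain radius $4\delta$.

For a symbol $a$, let $t_a=1-|p(x_a)|$. Let $g_a(\phi)=\omega_a\phi(x_a)$, where $|\omega_a|=1$ and $\omega_ap(x_a)\ge0$. Then $P_w$ is a unimodular multiple of $\prod_{a\in w}g_a$. By (\ref{eq:harnack}), on $H(p)$ we have
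\[ |g_a|\le1-t_a/L\qquad\text{and}\qquad|g_a-1|\le2Lt_a. \]
Let $T=L/\delta$. If $\sum_{a\in w}t_a>T$, then $|P_w|\le e^{-1/\delta}\le\delta$. So one ball covers all these $P_w$.

Otherwise, we thin the product at random. Factors with $t_a=0$ equal $1$ and can be dropped. Let $\theta=\delta^2/(4L^2T)$. Keep each remaining factor independently with probability $q_a=\min(1,t_a/\theta)$, and replace each kept factor by $1+(g_a-1)/q_a$. The new factors are affine functions bounded by $3L$ on $H(p)$.

At each point, the random factor for $a$ has expectation $g_a$ and variance at most $4L^2t_a\theta$. Since $|g_a|\le1$, the random product has expectation $\prod_{a\in w}g_a$ and variance at most
\[ \exp(4L^2T\theta)-1\le2\delta^2. \]
The expected number of kept factors is at most $T/\theta$. By Markov's inequality, some outcome has $L^2$ error at most $3\delta$ and keeps at most $n=\lceil3T/\theta\rceil\le(d/\delta)^C$ factors.

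So $P_w$ is within $3\delta$ of a product of $n+1$ affine functions bounded by $3L$, one of which is the unimodular constant. The affine functions on $H(p)$ form a space of complex dimension at most $d+1$. In the supremum norm, its ball of radius $3L$ has a net of mesh $\delta/((n+1)(3L)^n)$ and size $\exp((d/\delta)^C)$. Replacing each factor by a point of this net changes the product by at most $\delta$. There are at most $\exp((d/\delta)^C)$ products of $n+1$ net points. \qed

\end{document}
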